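# Polynomial-Time Completion of Wide Matrices Generated by Random Polynomial Maps, Far Below the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the completion of a matrix with columns $f(z_j)$, where both the polynomial map $f$, of fixed degree $\alpha$, and the latent points $z_j\in\mathbb R^d$ are unknown. Parameter counts predict that rank minimization needs on the order of $d^\alpha$ entries per column, in the data space or in any feature space of fixed order. We assume that $f$ has Gaussian coefficients of known variances, that the unknown latent distribution is nondegenerate and concentrated near the unit sphere, and that the number of columns is a sufficiently large power of $d$. If $f$ has linear or quadratic terms, we give a polynomial-time algorithm that recovers the matrix to arbitrary precision from $d^{1+\gamma}$ noiseless random entries per column, for any fixed $\gamma>0$. At least $d$ are necessary. If the lowest nonconstant degree is $\ell\ge3$, then $d^{\ell/2+\gamma}$ entries suffice, and this exponent is optimal for low-degree polynomial imputation rules. The guarantee holds even when the feature matrix has full rank. It extends to polynomially many independent manifolds and to transductive learning with one label per class.

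## 1 Introduction

Low-rank matrix completion (LRMC) reconstructs a matrix $X\in\mathbb R^{m\times n}$ of rank $r$ from a random subset of its entries (Candès and Recht 2009). It needs at least $r$ entries per column, so it cannot exploit nonlinear structure that makes the rank high.

Fan, Zhang, and Udell (2020) proposed *polynomial matrix completion* (PMC) for such data. In their model $x_j=f(z_j)$, where $f:\mathbb R^d\to\mathbb R^m$ has degree $\alpha$. Writing $\phi$ for the map to all monomials of degree at most $q$, they solve relaxations of

$$\text{minimize}\ \operatorname{rank}\phi(\hat X)\quad\text{subject to}\quad \mathcal P_\Omega(\hat X)=\mathcal P_\Omega(X),\tag{1}$$

where $\mathcal P_\Omega$ keeps the observed entries. Their parameter count suggests that $k$ entries per column are needed, where $\binom{k+q}{q}\ge\binom{d+\alpha q}{\alpha q}$. This forces $k+q\gtrsim d^\alpha/q^{\alpha-1}$. For fixed $q$, the gain over LRMC is a constant factor. Lowering the exponent requires $q$ to be a power of $d$, and then $\phi(X)$ is rank deficient only with superpolynomially many columns.

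A column, however, has only $d$ degrees of freedom. Fan et al. observe in a footnote that their model has far fewer parameters than (1) exploits. We ask whether an efficient method can work with about $d$ entries per column.

**Related work** Eriksson, Balzano, and Nowak (2011) gave guarantees for unions of subspaces. Ongie et al. (2017) introduced (1) for algebraic varieties, and Goyens, Cartis, and Eftekhari (2021) studied its optimization. Ongie et al. (2018) gave identifiability conditions for the lifted subspace when sufficiently many columns are available. These lifted methods are based on rank deficiency of $\phi(X)$.

Even with no missing entries, the results we know for learning $f$ need many more than $d$ rows. Chen, Li, Li, and Zhang (2022) learn smoothed quadratic maps when $m$ is at least of order $d^2$, and odd-degree maps whose coefficient tensors have low rank. They assume a rotation-invariant latent law. Their smoothed quadratic coefficients are more general than our Gaussian ones. Ahuja et al. (2023) prove affine identifiability when the coefficient matrix has full column rank, which requires $m\ge\binom{d+\alpha}{\alpha}$.

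We use several known ideas. Our model is a Gaussian process latent variable model (Lawrence 2005) with a polynomial kernel. For *known* $f$, our decoder combines tensor unfolding (Richard and Montanari 2014; Hopkins, Shi, and Steurer 2015) with a local iteration as in Candès, Li, and Soltanolkotabi (2015). The exponent $\ell/2$ is familiar from tensor regression with known design (Luo and Zhang 2024), and our lower bound adapts the low-degree calculation surveyed by Kunisky, Wein, and Bandeira (2019). We estimate moments from sparse columns, as Cao, Liang, and Valiant (2023) do at order two. We also use the contractive penalty of Rifai et al. (2011).

**Contributions** For wide matrices from the random model of Section 2, we give 1) a polynomial-time completion algorithm using $d^{\max\{1,\ell/2\}+\gamma}$ entries per column, which also learns $f$; 2) lower bounds matching this exponent, for all methods when $\ell\le2$ and for polynomial imputation rules when $\ell\ge3$; and 3) extensions to multiple manifolds and transductive learning.

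The main observation is that the data satisfy *approximate* polynomial relations of bounded degree, with any prescribed inverse-polynomial accuracy, even when they satisfy no exact ones. A convex program finds these relations, and their derivatives at one data point determine $f$.

**Notation**

| Symbol | Meaning |
|---|---|
| $x_S$, $f_S$ | restriction to the rows in $S$ |
| $\bar f_S$, $\bar f$ | $f_S/\sqrt{\lvert S\rvert}$ and $f/\sqrt m$ |
| $D^sg$ | the $s$-th derivative of $g$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or (multilinear) operator norm, and Frobenius norm |
| $\lVert g\rVert_c$ | Euclidean norm of the coefficients of a polynomial map |
| $\lVert g\rVert_\mu$ | $(\mathbb E_{z\sim\mu}\lVert g(z)\rVert_F^2)^{1/2}$ |
| $[F]_s$ | degree-$s$ part of a series (in one variable $t$, the coefficient of $t^s$) |
| $\Pi_z$ | orthogonal projector onto the range of $Df(z)$ |

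## 2 Polynomial Matrix Completion with Random Maps

Fix $\gamma\in(0,1/2]$, $A\ge1$, and a polynomial

$$\xi(t)=c_0+\sum_{s=\ell}^{\alpha}c_st^s,\qquad c_s\ge0,\quad c_\ell,c_\alpha>0,\quad 1\le\ell\le\alpha,\quad\alpha\ge2 .$$

Put $\kappa=\max\{1,\ell/2\}$. All statements are for sufficiently large $d$. The proofs are in the supplementary material at the end.

**Assumption 1.** $f(z)=G\Psi(z)$, where $\Psi(z)=(\sqrt{c_s}\,z^{\otimes s})_{0\le s\le\alpha}$ and $G$ has $m\le d^A$ rows of independent standard Gaussian entries.

Each coordinate of $f$ thus has covariance $\xi(\langle y,z\rangle)$.

**Assumption 2.** $x_j=f(z_j)$, where $z_1,\dots,z_n$ are drawn independently of each other and of $f$ from a law $\mu$. For every integer $s\ge1$ there is a constant $C_s$ such that

(a) $\mathbb E\,\big|\|z\|-1\big|^s\le C_sd^{-\gamma s}$;

(b) $\|Dg\|_\mu\le C_sd^A\|g\|_\mu$ for every polynomial $g$ of degree at most $s$.

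**Example 1.** Assumption 2 holds for $\mathcal N(0,I/d)$ and for the uniform law on $[-\sqrt{3/d},\sqrt{3/d}]^d$. It also holds for an *arbitrary* law on the unit sphere convolved with $\mathcal N(0,d^{-2A}I)$. Condition (b) follows from the Hermite or Legendre expansion and is preserved by mixtures.

**Assumption 3.** Column $j$ is observed on a uniformly random set $\Omega_j$ of $k$ rows, independently of everything else.

We count real arithmetic operations and treat singular value decompositions as having polynomial cost. The algorithm knows $d,\xi,\gamma,A$, but not $f$ or $\mu$.

**Theorem 1.** *There is a constant $C_*=C_*(\xi,\gamma,A)$ with the following property. Suppose Assumptions 1–3 hold,*

$$k\ge d^{\kappa+\gamma},$$

*and $d^{C_*}\le n\le d^B$ for some fixed $B$. With probability $1-O(1/d)$, for every $t\ge1$, Algorithm 1 uses at most $n\,d^{C_*}t$ operations and returns every entry of $X$ to within $2^{-t}$. It also returns the coefficients of $f\circ\mathcal A$ to within $2^{-t}$, for some invertible affine map $\mathcal A$.*

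**Example 2.** Let $\xi(t)=t+t^2+t^3+t^4$. The count for (1) asks for order $d^4$ entries per column at every fixed $q$. Theorem 1 needs $d^{1.01}$, and it applies already when $m$ is that small.

**Remark 1.** For fixed $q$, problem (1) is uninformative in most of this range. Bhaskara et al. (2024, Theorems 1.3 and 5.1) prove the following. A projection on $\mathrm{Sym}^q(\mathbb R^N)$ whose rank is a constant fraction of the dimension is, with high probability, injective on $\mathrm{Sym}^q(V)$ for a randomly perturbed subspace $V$ of dimension at most $cN$.

Apply this to the map that multiplies $q$ forms of degree $\alpha$. If $m\le c'd^\alpha$, the leading forms of $f$ almost surely satisfy no relation of degree $q$. Hence no nonzero polynomial of degree at most $q$ vanishes on the image of $f$. If $\mu$ has a density, $\phi(X)$ therefore has the *largest* possible rank. Our proofs do not use this remark.

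The next theorem describes what happens below the exponent $\kappa$.

**Theorem 2.** *Let $f$ follow Assumption 1, let $z\sim\mathcal N(0,I/d)$, and put $x=f(z)$. Fix a set $S$ of $k$ rows and a row $a\notin S$.*

*(a) If $k<d$, every estimator based on $f$ and $x_S$ equals $x_a$ with probability zero.*

*(b) If $k\le d^{\ell/2-\gamma}$, then with probability $1-o(1)$ over $f$, every polynomial $p$ of degree at most $d^{\gamma/(\ell+2)}$ satisfies*

$$\mathbb E_z\,(x_a-p(x_S))^2\ge\xi(1)-c_0-o(1).$$

In (b), $p$ may depend arbitrarily on $f$, and the bound matches the expected error of the constant guess $f_a(0)$. We do not infer hardness for all efficient algorithms, since low-degree predictions can fail (Mao 2026).

## 3 Approximate Relations in Feature Space

From now on, $k\ge d^{\kappa+\gamma}$. Put

$$\epsilon=d^{-\gamma/3},\qquad \mathcal Z=\{z:|\|z\|-1|\le\epsilon\},\qquad\tau=d^{-b},$$

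where $b$ is a large constant chosen later. A quantity is *negligible* if it is $d^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. By Assumption 2(a), $z\in\mathcal Z$ w.o.p.

The symbol $\Lambda$ denotes any factor $O(d^c)$ whose exponent $c$ depends only on $\xi,\gamma,A$. **This exponent never depends on $b$ or on the degrees of the polynomials we construct**, although the implied constant may. Other polynomial factors are written $d^{O_b(1)}$. An error $\Lambda\sqrt\tau$ can therefore be made smaller than any given power of $d$.

### Inverting a Known Map

Call a row set $S$ *regular* if

$$\Big|\tfrac1{|S|}\langle G_ST,G_ST'\rangle-\langle T,T'\rangle\Big|\le\epsilon\|T\|_F\|T'\|_F\tag{2}$$

for all subspaces $V\subset\mathbb R^d$ of dimension at most $2\alpha+2$ and all $T,T'\in\bigoplus_{s\le\alpha}V^{\otimes s}$.

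**Lemma 1.** *A fixed set $S$ with $|S|\ge k/3$ is regular w.o.p. If $S$ is regular, then on bounded sets $\bar f_S$ and its derivatives have norm $O(1)$, and*

$$\langle\bar f_S(y),\bar f_S(z)\rangle=\xi(\langle y,z\rangle)+O(\epsilon).\tag{3}$$

*This estimate may be differentiated once in either or both variables.*

In particular, $D\bar f_S(z)^TD\bar f_S(z)=H(z)+O(\epsilon)$ when $\|z\|=1+O(\epsilon)$. Here and below,

$$H(z)=\xi'(1)I+\xi''(1)zz^T,\qquad W(z)=\frac1{\xi'(1)}\Big(I-\frac{\xi''(1)\,zz^T}{\xi'(1)+\xi''(1)}\Big).$$

For unit $z$ we have $W(z)=H(z)^{-1}$.

Given a map $\tilde f$ and observations $x_S$, we define a *decoder* in four steps. Let $\nu=\max\{1,\lfloor\ell/2\rfloor\}$.

1. Split $S$ into nearly equal halves $S_1,S_2$. Reshape
$$T_i=\frac1{\ell!\,c_\ell|S_i|}\sum_{a\in S_i}x_aD^\ell\tilde f_a(0)$$
as a $d^\nu\times d^{\ell-\nu}$ matrix. Let $M(x)$ be the symmetric part of $T_1T_2^T$.
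2. Take the top eigenprojector of $M(x)$, and then its partial trace over the last $\nu-1$ tensor factors. Let $u\in\mathbb R^d$ be a top unit eigenvector of the result.
3. If $\xi$ is even, set $y_0=u$. Otherwise set
$$y_0=\frac{\langle x_S,\tilde f_S(u)-\tilde f_S(-u)\rangle}{|S|\,(\xi(1)-\xi(-1))}\,u.$$
4. Starting at $y_0$, iterate $\mathcal I_x(y)=y+|S|^{-1}W(y)D\tilde f_S(y)^T(x_S-\tilde f_S(y))$.

**Lemma 2.** *Fix $S$ with $|S|\ge k/2$, a point $z\in\mathcal Z$, and $L,\theta$ with $\|L-I\|+\|\theta\|=O(\epsilon)$. Let $\tilde f(y)=f(Ly+\theta)$. There is $\rho=1/\Lambda$ such that the following hold w.o.p.*

*(a) If $\|x_S-f_S(z)\|\le\rho$, then $M(x)=(zz^T)^{\otimes\nu}+O(\epsilon)$.*

*(b) For such $x$, the point $y_0$ lies in a ball of radius $O(\epsilon)$ about $L^{-1}(z-\theta)$, which $\mathcal I_x$ maps into itself with Lipschitz constant $O(\epsilon)$. If $\xi$ is even, this holds for one sign of $u$, and for the other sign with $-z$ in place of $z$.*

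*(c) For a fixed vector $x'$ with $\|x'_S\|^2=O(|S|)$, we have $\|M(x)\|=O(\epsilon)$ whenever $\|x_S-x'_S\|\le\rho$.*

We cannot run the decoder before learning $f$. Its first role is to prove that certain polynomials exist.

**Theorem 3.** *For every $b$ there is a constant $q=q(b)$ with the following property. For each fixed $S$ with $|S|\ge k$, w.o.p. there is a polynomial map $P:\mathbb R^S\to\mathbb R^m$ of degree at most $q$ such that $\|P\|_c\le d^q$ and*

$$\|P(f_S(z))-f(z)\|_\mu\le\tau .$$

*If $S=[m]$, we may also require $\|DP(f(z))-\Pi_z\|_\mu\le\tau$ and $\|D^sP(f(z))\|_\mu\le\Lambda$ for $s\le2\alpha$.*

### A Convex Formulation

With expectations over $x=f(z)$, define

$$\mathcal Q_S(P)=\mathbb E\|P(x_S)-x\|^2,\tag{4}$$

$$\mathcal Q(P)=\mathbb E\Big[\|DP(x)\|_F^2+\tau^{-1}\|P(x)-x\|^2+\tau\sum_{s=2}^{2\alpha}\|D^sP(x)\|_F^2\Big].\tag{5}$$

Both objectives are convex quadratics in the coefficients of $P$. They involve only moments of order at most $2q$, which can be estimated from incomplete columns.

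**Lemma 3.** *From $d^{O_b(1)}$ incomplete columns, with probability $1-O(1/d)$, we can do the following for each objective in (4) and (5). By solving a linear system, we find $\hat P$ of degree at most $q$ with $\|\hat P\|_c\le d^{O_b(1)}$. Its objective value exceeds that of any $P$ with degree at most $q$ and $\|P\|_c\le d^q$ by at most $3\tau^2$.*

We hold out column 1 and estimate moments from the others. Let $\hat P$ be the solution for (5). We also solve (4) with $S=\Omega_1$ and a larger constant $b'$ in place of $b$. Evaluating that solution on the observed part of $x_1$ gives an approximate completion $\hat x$.

Near $\bar f(z_1)$, the image of $\bar f$ is a graph over its tangent space. For an orthonormal basis $U$ of that space, put

$$\chi(v)=U^T\big(\bar f(z_1+v)-\bar f(z_1)\big),\qquad F(w)=\bar f\big(z_1+\chi^{-1}(w)\big),\qquad F_s=[F]_s .$$

Let $\hat U$ contain the top $d$ left singular vectors of $D\hat P(\hat x)$, and let $\bar P(x)=\hat P(\sqrt m\,x)/\sqrt m$. Define

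$$\hat F_0=\hat x/\sqrt m,\qquad\hat F_1(w)=\hat Uw,\qquad\hat F_s=\big[\bar P(\hat F_0+\dots+\hat F_{s-1})\big]_s\quad(2\le s\le2\alpha).\tag{6}$$

**Lemma 4.** *With probability $1-O(1/d)$, we have $z_1\in\mathcal Z$ and, for a suitable $U$, $\|\hat F_s-F_s\|_c\le\Lambda\sqrt\tau$ for all $s\le2\alpha$.*

## 4 Optimization for PMC

We solve systems $\mathcal R(a)=0$ by the *chord method*: $a\leftarrow a-D\mathcal R(a^0)^+\mathcal R(a)$, where $a^0$ is the starting point.

### Recovering the Map

A latent line is mapped to a curve of degree at most $\alpha$. The next lemma says that bending the line creates terms of higher degree.

**Lemma 5.** *Let $[m]$ be regular, and let both singular values of the matrix $[z\ v]$ lie between positive constants. For every series $\zeta(t)=\sum_{j\ge0}\zeta_jt^j$ with coefficients in $\mathbb R^d$,*

$$\sum_{j=2}^{\alpha}\|\zeta_j\|=O\Big(\sum_{s=\alpha+1}^{2\alpha}\big\|[D\bar f(z+tv)\zeta(t)]_s\big\|\Big).$$

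For a direction $w$, we therefore seek $a_2,\dots,a_\alpha\in\mathbb R^d$ with

$$\big[\hat F(tw+t^2a_2+\dots+t^\alpha a_\alpha)\big]_s=0\qquad(\alpha<s\le2\alpha),\tag{7}$$

where $\hat F=\sum_s\hat F_s$. Let $e$ be the unit vector along $\hat U^T\hat F_0$, and put $p=H(e)^{-1/2}w$. We initialize $a_j$ as the coefficient of $t^j$ in

$$H(e)^{-1/2}\big(\xi'(1+t\langle e,p\rangle)(e+tp)-\xi'(1)e\big).\tag{8}$$

After $O(\log d)$ chord steps, we sum the coefficients of orders $0,\dots,\alpha$ of the series in (7) and multiply by $\sqrt m$.

We do this on the grid of points $w=w_0+\beta/(2\alpha)$, where $w_0\perp e$ is a unit vector, $\beta\in\mathbb Z_{\ge0}^d$, and $|\beta|\le\alpha$. Let $\hat h$ be the polynomial map of degree at most $\alpha$ that interpolates the results.

**Lemma 6.** *On the event of Lemma 4, $\|\hat h-h\|_c\le\Lambda\sqrt\tau$, where $h(w)=f(z_1+Lw)$ and $\|L\|+\|L^{-1}\|=O(1)$.*

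### Recovering the Latent Points

The decoder needs nearly standard latent coordinates that are independent of the rows it uses. We set them with the first $\lfloor k/2\rfloor$ rows, denoted $S_0$. Let $J=D\bar h_{S_0}(0)$, and let $e'$ be the unit vector along $(J^TJ)^{-1/2}J^T\bar h_{S_0}(0)$. Define

$$\tilde f(y)=h\big((J^TJ)^{-1/2}H(e')^{1/2}(y-e')\big).\tag{9}$$

Let $\hat f$ be given by the same formulas applied to $\hat h$. We decode column $j$ using $\hat f$ on the rows $\Omega_j\setminus S_0$, choosing the sign of $u$ by a fair coin. Call the result after $O(\log d)$ iterations $\hat y_j$.

**Lemma 7.** *On the event of Lemma 4, except with negligible probability, the following hold. We have $\tilde f=f\circ\mathcal A$, where the affine map $\mathcal A$ is within $O(\epsilon)$ of an orthogonal map. Moreover, for all $j$,*

$$\|\hat f-\tilde f\|_c+\|\hat y_j-\mathcal A^{-1}(\sigma_jz_j)\|\le\Lambda\sqrt\tau .$$

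*If $\xi$ is not even, then $\sigma_j=1$. If $\xi$ is even, the $\sigma_j$ are independent uniform signs, independent of $f$, the $z_j$, and the $\Omega_j$.*

### Exact Recovery

The last ingredient is that affine reparametrizations are the only near-null directions of the observation equations.

**Lemma 8.** *There is $n_0\le\Lambda$ such that any fixed batch of $n_0$ columns has the following properties w.o.p.*

*(a) $\sum_j(1,z_j^T)^T(1,z_j^T)\succeq\Lambda^{-1}I$.*

*(b) For every polynomial map $g$ of degree at most $\alpha$ and all vectors $\delta_j\in\mathbb R^d$, there is an affine map $\delta$ with*

$$\|g+Df\,\delta\|_c+\max_j\|\delta_j-\delta(z_j)\|\le\Lambda\Big(\sum_j\|g_{\Omega_j}(z_j)+Df_{\Omega_j}(z_j)\delta_j\|^2\Big)^{1/2}.$$

On each batch we solve for a map $g$ of degree at most $\alpha$ and points $y_j$ satisfying

$$g_{\Omega_j}(y_j)=(x_j)_{\Omega_j},\qquad\sum_j(y_j-\hat y_j)(1,\hat y_j^T)=0.\tag{10}$$

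The second equation removes the affine freedom.

> **Algorithm 1: PMC from approximate relations**
>
> **Input:** the observed entries, $d,\xi,\gamma,A$, and a precision $t$.
>
> 1. Estimate moments from columns $2,\dots,n$, and compute $\hat P$ and $\hat x$.
> 2. Compute $\hat F$ by (6).
> 3. Solve (7) on the grid and interpolate to obtain $\hat h$.
> 4. Compute $\hat f$ by (9) and decode every column.
> 5. Cover the columns by batches of size $n_0$. On each batch, run $t+O(\log d)$ chord steps for (10), starting from $(\hat f,\hat y_j)$.
>
> **Output:** the columns $g(y_j)$, and the map $g$ from the first batch.

## 5 Generalization for Multiple Manifolds

**Assumption 4.** There are $K$ independent maps $f^{(1)},\dots,f^{(K)}$ following Assumption 1. There are also laws $\mu_1,\dots,\mu_K$ satisfying Assumption 2(a) and (b) with common constants. Independently of the maps and of the other columns, each column chooses class $c$ with probability $\pi_c\ge d^{-A}$ and draws $z\sim\mu_c$. The column then equals $f^{(c)}(z)$.

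**Theorem 4.** *Suppose Assumptions 3 and 4 hold, $k\ge d^{\kappa+\gamma}$, and $d^{C_*}\le n\le d^B$ for a suitable $C_*(\xi,\gamma,A)$ and fixed $B$. With probability $1-O(1/d)$, one can recover the partition of the columns into classes exactly, and $X$ to within $2^{-t}$ per entry, in $n\,d^{C_*}t$ operations.*

The number of entries per column does not depend on $K$, which may be as large as $d^A$ and need not be known.

## 6 Transductive Learning

Fan et al. model classification by assigning one manifold to each class. Theorem 4 gives a guarantee for this setting.

**Corollary 1.** *Under the hypotheses of Theorem 4, suppose each class contains a labeled column. Then all labels can be recovered in polynomial time with probability $1-O(1/d)$.*

Indeed, we recover the partition and copy each known label to its part.

## 7 Conclusion

For wide matrices generated by random polynomial maps with linear or quadratic terms, efficient completion needs only slightly more entries per column than the intrinsic dimension. Low rank in feature space is not required, because approximate relations suffice.

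The result is theoretical. The exponent $C_*$ is large and grows as $\gamma$ decreases. Future work may reduce the number of columns, remove the factor $d^\gamma$, and treat noisy observations.

---

# Supplementary Material

## A Preliminaries

The entries of $G$ are at most $d$ in absolute value w.o.p., and $[m]$ is regular w.o.p. by Lemma 1. We include these events in all later success events. We also use four elementary facts.

**(F1) Exceptional sets.** A polynomial of degree $O_b(1)$ with coefficients $d^{O_b(1)}$ has $L^4(\mu)$ norm $d^{O_b(1)}$. By Cauchy–Schwarz, a set of negligible measure contributes negligibly to its $L^2(\mu)$ norm.

**(F2) Derivatives.** If a polynomial map of bounded degree has norm at most $\eta$ on a ball of radius $r$, its $s$-th derivative at the center has norm $O(\eta r^{-s})$. To see this, restrict to lines, use equivalence of norms for univariate polynomials, and polarize. For $s\le2\alpha$, passing to Frobenius or coefficient norms costs a factor $\Lambda$.

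**(F3) Interpolation.** Let $\|w_0\|=O(1)$. Newton's forward difference formula recovers the coefficients of a polynomial of degree at most $\alpha$ from its values at $w_0+\beta/(2\alpha)$, $|\beta|\le\alpha$. It amplifies errors by at most $\Lambda$. These points lie within $1/2$ of $w_0$.

**(F4) Chord method.** Suppose $D\mathcal R(a^*)$ is injective with least singular value at least $\sigma$. Suppose $\|D^2\mathcal R\|\le\beta$ on the unit ball about $a^*$, where $\beta\ge\sigma$. Put $r=\sigma/(8\beta)$. If $\|a^0-a^*\|\le r$ and $\|\mathcal R(a^*)\|\le\sigma r/4$, then

$$\|a^{i+1}-a^*\|\le\tfrac12\|a^i-a^*\|+\tfrac2\sigma\|\mathcal R(a^*)\|.$$

Indeed, let $J=D\mathcal R(a^0)$, and let $J'$ be the average Jacobian on the segment from $a^*$ to $a^i$. Then

$$a^{i+1}-a^*=J^+\big[(J-J')(a^i-a^*)-\mathcal R(a^*)\big].$$

Inductively $\|a^i-a^*\|\le r$, so $\|J-J'\|\le\sigma/4$. Also $\|J^+\|\le2/\sigma$.

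## B Proofs for Section 3

### Proof of Lemma 1

Expand $T,T'$ in an orthonormal basis of $V$. There are boundedly many terms, so it suffices to prove (2), with a small constant multiple of $\epsilon$, for tensor products of unit vectors.

For fixed such tensors, Bernstein's inequality bounds the failure probability by $\exp(-\Omega(|S|\epsilon^2))\le\exp(-\Omega(d^{1+\gamma/3}))$. The error is multilinear in at most $2\alpha$ unit vectors. Its maximum is therefore at most twice its maximum over a $1/(4\alpha)$-net in each argument. There are $e^{O(d)}$ such tuples, and a union bound proves regularity.

The other claims follow by applying (2) to $\Psi$ and its directional derivatives, since $\langle\Psi(y),\Psi(z)\rangle=\xi(\langle y,z\rangle)$. ∎

### Proof of Lemma 2

(a) First take $x=f(z)$ and condition on $x_S$. Each row of $G_S$ is $x_a\Psi(z)/\xi(\|z\|^2)$ plus an independent centered Gaussian vector with covariance $\preceq I$. The linear map from a row of $G$ to $D^\ell\tilde f_a(0)$ is bounded for the Frobenius norms. Hence

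$$T_i=\frac{\|x_{S_i}\|^2}{|S_i|\,\xi(\|z\|^2)}\cdot\frac{\xi^{(\ell)}(\langle\theta,z\rangle)}{\ell!\,c_\ell}\,(L^Tz)^{\otimes\ell}+N_i .$$

W.o.p. both scalar factors are $1+O(\epsilon)$. The $N_i$ are then independent centered Gaussians with covariance $\preceq O(1/k)I$.

By a net argument, a centered Gaussian $p\times p'$ matrix with covariance $\preceq\sigma^2I$ has norm $O(\sigma\sqrt{p+p'+d})$ w.o.p. With $v=(L^Tz)^{\otimes(\ell-\nu)}$, this gives

$$\|N_iv\|=O\big(\sqrt{d^\nu/k}\big),\qquad\|N_1\|=O\big(\sqrt{d^{\lceil\ell/2\rceil}/k}\big).$$

Given $N_1$, the matrix $N_1N_2^T$ is a $d^\nu\times d^\nu$ Gaussian matrix with covariance $\preceq O(\|N_1\|^2/k)I$. Since $\nu+\lceil\ell/2\rceil=2\kappa$, its norm is $O(d^\kappa/k)$ w.o.p. All error terms in $T_1T_2^T$ are thus $O(\epsilon)$.

Finally, $M$ is quadratic with coefficients at most $\Lambda$. We may choose $\rho=1/\Lambda$, with $\rho\le\epsilon^2$, so that moving $x_S$ by $\rho$ changes $M$ by at most $\epsilon$.

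(b) By (a) and the Davis–Kahan theorem, the top eigenprojector differs from $(zz^T)^{\otimes\nu}$ by a matrix of rank at most two and norm $O(\epsilon)$. Partial trace does not increase the nuclear norm, so $u=\pm z+O(\epsilon)$.

The set $S$ is regular w.o.p., and (3) and its derivatives hold for $\tilde f$ as well. When $\xi$ is not even, the scalar in step 3 is therefore $\pm1+O(\epsilon)$, with the same sign as in $u=\pm z+O(\epsilon)$. This locates $y_0$.

Consider any ball of radius $O(\epsilon)$ about $y^*=L^{-1}(z-\theta)$. On it, the normalized residual $(x_S-\tilde f_S(y))/\sqrt{|S|}$ is $O(\epsilon)$. Hence

$$D\mathcal I_x(y)=I-W(y)H(y)+O(\epsilon)=O(\epsilon).$$

Also $\mathcal I_x(y^*)=y^*+O(\rho)$, so the ball is mapped into a concentric ball of radius $O(\epsilon^2)$. If $\xi$ is even, then $f(-z)=f(z)$, which handles the other sign.

(c) The argument for (a) applies with $T_i=N_i$. ∎

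### Proof of Theorem 3

We may assume that $b$ is large. Use the decoder with $\tilde f=f$. Call $z$ *good* if $z\in\mathcal Z$ and Lemma 2(a) and (b) hold at $z$. By Fubini's theorem and Markov's inequality, w.o.p. over $f$ the other points have negligible $\mu$-measure.

*Construction.* Choose a constant $N$ with $\epsilon^N\le\tau^4$, and put

$$Q(u,x)=f\big(\mathcal I_x^N(y_0(u,x))\big).$$

This is a polynomial in $(u,x)$, and it is even in $u$. Indeed, if $\xi$ is not even, then $y_0$ is even in $u$. If $\xi$ is even, then $\mathcal I_x$ is odd and $f$ is even. Therefore $Q(u,x)=\tilde Q(uu^T,x)$ for a polynomial $\tilde Q$ of degree $O_b(1)$ with coefficients $d^{O_b(1)}$.

Let $\omega$ be the $N'$-fold iterate of $3t^2-2t^3$ (McWeeny 1960). It maps points within $O(\epsilon)$ of $0$ or $1$ to within $O(\epsilon^{2^{N'}})$ of the same value. With $\operatorname{Tr}'$ denoting the partial trace, define

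$$P(x)=\tilde Q\big(\omega(\operatorname{Tr}'\omega(M(x))),\,x\big).$$

Let $z$ be good and $\|x_S-f_S(z)\|\le\rho$. By Lemma 2(a) and Davis–Kahan, the first argument of $\tilde Q$ is within $\Lambda\epsilon^{2^{N'}}$ of $uu^T$. Choosing $N'$ after $N$, we obtain $\|P(x)-Q(u,x)\|\le\tau^4$. We take $q$ large enough to bound the degree of $P$ and to ensure $\|P\|_c\le d^q$.

For $x_S=f_S(z)$, the point $z$ is fixed by $\mathcal I_x$. Lemma 2(b) then gives $\|P(f_S(z))-f(z)\|\le\Lambda\tau^4$.

*Derivatives.* Let $S=[m]$, $x=f(z)+v$ with $\|v\|\le\rho$, and $z'=z+Df(z)^+v$. Then

$$x-f(z')=(I-\Pi_z)v+O(\Lambda\|v\|^2).$$

Since $Df(z)^T(I-\Pi_z)=0$, it follows that $\|\mathcal I_x(z')-z'\|\le\Lambda\|v\|^2$. By contraction, the $N$-th iterate is within $\Lambda(\tau^4+\|v\|^2)$ of $z'$, up to sign if $\xi$ is even. Therefore

$$\|P(f(z)+v)-f(z)-\Pi_zv\|\le\Lambda(\tau^4+\|v\|^2)\qquad(\|v\|\le\rho).\tag{11}$$

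Applying (F2) with radius $\tau^2$ gives $\|DP(f(z))-\Pi_z\|_F\le\Lambda\tau^2$. Applying it with radius $\rho$, which does not depend on $b$, gives $\|D^sP(f(z))\|_F\le\Lambda$ for $s\le2\alpha$.

For large $b$ we have $\Lambda\tau^2\le\tau/2$. The points that are not good are handled by (F1). ∎

### Proof of Lemma 3

Consider a monomial of degree at most $2q$. All its variables are observed in a given column with a known probability of at least $m^{-2q}$. Dividing the observed monomial by this probability, and using zero when it is unobserved, gives an unbiased estimator of variance $d^{O_b(1)}$. By Chebyshev's inequality and a union bound, $d^{O_b(1)}$ columns determine all these moments to any prescribed inverse-polynomial accuracy with probability $1-1/d$.

Let $\mathcal L$ be one of the objectives and $\hat{\mathcal L}$ its plug-in estimate. Put $\lambda=\tau^2d^{-2q}$. With sufficiently accurate moments,

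$$|\hat{\mathcal L}(P)-\mathcal L(P)|\le\tfrac\lambda2\big(1+\|P\|_c^2\big)$$

for all $P$ of degree at most $q$. Since $\mathcal L\ge0$, the quadratic $\hat{\mathcal L}(P)+\lambda\|P\|_c^2$ is strictly convex. Its minimizer satisfies, for every such $P$,

$$\mathcal L(\hat P)+\tfrac\lambda2\|\hat P\|_c^2\le\mathcal L(P)+\tfrac{3\lambda}2\|P\|_c^2+\lambda .$$

This gives the bound on the objective. Taking $P=0$ gives the bound on the coefficients. ∎

### Proof of Lemma 4

Theorem 3 and Lemma 3 give $\mathcal Q(\hat P)\le d+\Lambda\tau$. Put $R=\hat P\circ f-f$ and $\eta=\|R\|_\mu$. Assumption 2(b) gives $\|D^sR\|_\mu\le\Lambda\eta$ for $s\le2\alpha$. The degree of $R$ affects only the constant in this bound.

For $z\in\mathcal Z$ and $x=f(z)$, we have $(D\hat P(x)-I)\Pi_z=DR(z)Df(z)^+$. Hence

$$\|D\hat P(x)\|_F^2=d+\|D\hat P(x)-\Pi_z\|_F^2+2\operatorname{Tr}\big(DR(z)Df(z)^+\big).$$

Integrate over $\mathcal Z$ and insert the result in (5):

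$$\mathbb E\big[1_{\mathcal Z}\|D\hat P-\Pi_z\|_F^2\big]+\frac{\eta^2}\tau+\tau\sum_{s=2}^{2\alpha}\mathbb E\|D^s\hat P\|_F^2\le\Lambda\tau+\Lambda\eta\le\Lambda\tau+\frac{\eta^2}{2\tau}.$$

In particular $\eta\le\Lambda\tau$. The point $z_1$ is independent of $(f,\hat P)$. By Markov's inequality, with probability $1-O(1/d)$ we have $z_1\in\mathcal Z$ and

$$\|D\hat P(x_1)-\Pi_{z_1}\|\le\Lambda\sqrt\tau,\qquad\|D^s\hat P(x_1)\|\le\Lambda,\qquad\|D^sR(z_1)\|\le\Lambda\tau\qquad(s\le2\alpha).\tag{12}$$

Similarly, Theorem 3 and Lemma 3 with exponent $b'$ give $\|\hat x-x_1\|\le\Lambda d^{-b'}$ with probability $1-O(1/d)$. Since $\|\hat P\|_c\le d^{O_b(1)}$, we can choose $b'$ so that $\|\hat x-x_1\|\le\tau$ and the derivatives of $\hat P$ at $\hat x$ and $x_1$ differ by at most $\tau$.

By (12) and singular subspace perturbation, some orthonormal tangent basis $U$ satisfies $\|\hat U-U\|\le\Lambda\sqrt\tau$. This proves the claim for $s=0,1$.

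By Lemma 1, $D\chi(0)$ has a bounded inverse and the derivatives of $\chi$ are bounded. The terms of $\chi^{-1}$ and $F$ through degree $2\alpha$ therefore have multilinear norm $O(1)$. Since $U^T(F(w)-F_0)=w$, we have $\Pi_{z_1}F_s=0$ for $s\ge2$.

Now take the degree-$s$ part, for $2\le s\le2\alpha$, of the identity

$$\bar P(F(w))=F(w)+R\big(z_1+\chi^{-1}(w)\big)/\sqrt m .$$

This gives

$$F_s=\big[\bar P(F_0+\dots+F_{s-1})\big]_s+D\hat P(x_1)F_s+O(\Lambda\tau).$$

The middle term is $O(\Lambda\sqrt\tau)$ by (12). The first term is a fixed polynomial expression in $F_1,\dots,F_{s-1}$ and the derivatives of $\bar P$ at $F_0$ of orders $2,\dots,s$, all of which are at most $\Lambda$. Comparing with (6) and inducting on $s$ proves the lemma. ∎

## C Proofs for Section 4

### Proof of Lemma 5

Let $\eta$ be the sum on the right side. For $\alpha<s\le2\alpha$, the tensor $[D\Psi(z+tv)\zeta(t)]_s$ is supported on the span of $z,v,\zeta_2,\dots,\zeta_{2\alpha}$. By (2), its Frobenius norm is $O(\eta)$. Pairing its top component with $u^{\otimes\alpha}$ gives, for bounded $u$,

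$$\big[\langle u,z+tv\rangle^{\alpha-1}\langle u,\zeta(t)\rangle\big]_s=O(\eta).\tag{13}$$

Let $u_z,u_v$ be the basis of $\operatorname{span}(z,v)$ dual to $z,v$. Both vectors are bounded.

First take $u=u_v+u'$, where $u'\perp z,v$ and $\|u'\|\le1$. Then $\langle u,z+tv\rangle=t$. With $s=\alpha-1+j$, (13) gives

$$\langle u_v+u',\zeta_j\rangle=O(\eta)\qquad(2\le j\le\alpha+1).$$

It remains to bound $\langle u_z,\zeta_j\rangle$ for $2\le j\le\alpha$. Take $u=u_v+au_z$ with $|a|\le1$. The left side of (13) is a polynomial in $a$ of bounded degree, so each of its coefficients is $O(\eta)$. For $s=\alpha-1+j$, the coefficient of $a$ is

$$\langle u_z,\zeta_j\rangle+(\alpha-1)\langle u_v,\zeta_{j+1}\rangle .$$

The second term has already been bounded. ∎

### Proof of Lemma 6

For a regular set $S$, put $J_S=D\bar f_S(z_1)$ and $\Gamma_S=(J_S^TJ_S)^{1/2}$. Let $e_S$ be the unit vector along $\Gamma_S^{-1}J_S^T\bar f_S(z_1)$. For bounded $y$, Lemma 1 gives

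$$J_S^T\bar f_S(y)=\xi'(\langle z_1,y\rangle)y+O(\epsilon),\qquad e_S=z_1+O(\epsilon),\qquad\Gamma_S=H(e_S)^{1/2}+O(\epsilon).\tag{14}$$

Take $S=[m]$. Then $U=J_S\Gamma_S^{-1}Y$ for an orthogonal matrix $Y$, and $e=Y^Tz_1+O(\epsilon)$. Put $L=D\chi(0)^{-1}=\Gamma_S^{-1}Y$.

Fix a grid point $w$ and let $v=Lw$. Then $Y^Tv=p+O(\epsilon)$. The component of $w$ orthogonal to $e$ has norm at least $1/2$, so $[z_1\ v]$ satisfies the hypothesis of Lemma 5.

The curve $\chi(tv)$ has degree at most $\alpha$. Write it as $tw+\sum_{j=2}^\alpha t^ja_j^*$. By (14), its coefficients are within $O(\epsilon)$ of those of (8).

Let $\mathcal R$ be the left side of (7) with $F$ in place of $\hat F$. Since $F(\chi(tv))=\bar f(z_1+tv)$ has degree at most $\alpha$, we have $\mathcal R(a^*)=0$.

For a perturbation $\dot a(t)=\sum_{j=2}^\alpha t^j\dot a_j$, put $\zeta(t)=D\chi(tv)^{-1}\dot a(t)$. This formal series starts at $t^2$, and

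$$D\mathcal R(a^*)\dot a=\big([D\bar f(z_1+tv)\zeta(t)]_s\big)_{\alpha<s\le2\alpha}.$$

Comparing coefficients in $\dot a=D\chi(tv)\zeta$ gives $\|\dot a\|=O(\sum_{j=2}^\alpha\|\zeta_j\|)$. By Lemma 5, the least singular value of $D\mathcal R(a^*)$ is therefore at least a positive constant. The second derivatives of $\mathcal R$ are $O(1)$ on the unit ball about $a^*$.

Replacing $F$ by $\hat F$ changes $\mathcal R$ and its derivatives by $\Lambda\sqrt\tau$. By (F4), $O(\log d)$ chord steps find $a^*$ to within $\Lambda\sqrt\tau$. The computed value is then within $\Lambda\sqrt\tau$ of $f(z_1+v)=h(w)$. Now apply (F3). ∎

### Proof of Lemma 7

Take $S=S_0$ in (14); this set is regular w.o.p. We have $J=J_SL$, so $Y=\Gamma_SL(J^TJ)^{-1/2}$ is orthogonal and $e'=Y^Te_S$. Substituting in (9) gives

$$\tilde f(y)=f(L_0Yy+\theta_0),\qquad L_0=\Gamma_S^{-1}H(e_S)^{1/2},\qquad\theta_0=z_1-L_0e_S .$$

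By (14), $\|L_0-I\|+\|\theta_0\|=O(\epsilon)$. The matrices inverted in (9) are well conditioned, and the vector normalized to obtain $e'$ has length bounded below. Hence $\|\hat f-\tilde f\|_c\le\Lambda\sqrt\tau$.

The pair $(L_0,\theta_0)$ depends only on $z_1$ and $f_{S_0}$. Condition on $f_{S_0}$, all latent points, and all observation sets. The rows in $\Omega_j\setminus S_0$ remain independent Gaussians, so Lemma 2 applies to $f(L_0y+\theta_0)$ for every $j$ w.o.p.

The matrix $Y$ may depend on all the data. This causes no difficulty, because the decoder commutes with orthogonal changes of latent coordinates.

Using $\hat f$ in place of $\tilde f$ changes $M$, the scalar function in step 3, and $\mathcal I_x$ by at most $\Lambda\sqrt\tau$ on bounded sets. The starting point thus remains within $O(\epsilon)$ of $\mathcal A^{-1}(\sigma_jz_j)$, and the contraction gives the stated error.

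If $\xi$ is even, $\sigma_j$ is the product of the $j$-th coin and a sign determined by $f$, the latent points, and the observation sets. We take the latter sign to be $1$ outside the success event. The $\sigma_j$ then have the stated distribution. ∎

### Proof of Lemma 8

(a) Let $g(z)=a_0+\langle a,z\rangle$. Assumption 2 gives $\|a\|\le\Lambda\|g\|_\mu$ and $|a_0|\le\|g\|_\mu+O(\|a\|)$. The second moment matrix of $(1,z)$ is therefore $\succeq\Lambda^{-1}I$. By (F1), this remains true after restriction to $\mathcal Z$. Entrywise Hoeffding bounds prove (a) when $n_0$ is a large enough fixed power of $d$.

(b) Let $\mathcal T=\{Df\,\delta:\delta\text{ affine}\}$, a subspace of the polynomial maps of degree at most $\alpha$. Let $\Delta_{z,S}(g)$ be the distance from $g_S(z)$ to the range of $Df_S(z)$. Its square is a quadratic form in $g$ that vanishes on $\mathcal T$. We claim that, w.o.p. over $f$,

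$$\mathbb E_{z,S}\big[1_{\mathcal Z}\Delta_{z,S}(g)^2\big]\ge\Lambda^{-1}\qquad\text{whenever } g\perp\mathcal T,\ \|g\|_c=1,\tag{15}$$

where $S$ is a uniform $k$-set.

*Reduction to complete columns.* Obtain $S'$ by deleting a random element of $S$. W.o.p. over $f$, at least half of all $(k-1)$-sets are regular.

Suppose $S'$ is regular and $z\in\mathcal Z$. Put $\delta'=Df_{S'}(z)^+g_{S'}(z)$. The vector attaining $\Delta_{z,S}(g)$ is within $\Lambda\Delta_{z,S}(g)$ of $\delta'$, so

$$\|(g(z)-Df(z)\delta')_S\|\le\Lambda\Delta_{z,S}(g).$$

Given $S'$, each row belongs to $S$ with probability at least $1/m$. Therefore

$$\mathbb E_S\,\Delta_{z,S}(g)^2\ge\Lambda^{-1}\Delta_{z,[m]}(g)^2 .$$

*Complete columns.* Put $\eta^2=\mathbb E[1_{\mathcal Z}\Delta_{z,[m]}(g)^2]$ and $J=D\bar f(z)$. Define the polynomial maps

$$\delta(z)=\sum_{i<N}(I-WJ^TJ)^iWJ^Tg(z),\qquad R=g-J\delta,$$

where $W=W(z)$. On $\mathcal Z$ we have $\|I-WJ^TJ\|=O(\epsilon)$, so $\delta=J^+g+O(\Lambda\epsilon^N)$. For any constant $b_0$, a large constant $N$ and (F1) give

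$$\|R\|_\mu\le\eta',\qquad\eta'=\eta+d^{-b_0}.$$

By Assumption 2(b), there is a point $z_0\in\mathcal Z$ at which all derivatives of $R$ of order at most $2\alpha$ are at most $\Lambda\eta'$.

Let $v$ lie within $1/2$ of a fixed unit vector orthogonal to $z_0$, and put $\zeta(t)=\delta(z_0+tv)$. Since $g$ has degree at most $\alpha$, along this line $[J\zeta]_s=-[R]_s$ for $s>\alpha$. Lemma 5 gives $\|\zeta_j\|\le\Lambda\eta'$ for $2\le j\le\alpha$.

Let $\delta^{\rm aff}$ be the first-order Taylor polynomial of $\delta$ at $z_0$. Then

$$g-J\delta^{\rm aff}=R+J(\delta-\delta^{\rm aff}).$$

The left side has degree at most $\alpha$. Along the line, the coefficients of the right side through order $\alpha$ are at most $\Lambda\eta'$. Thus the left side is at most $\Lambda\eta'$ at every such point $z_0+v$. By (F3),

$$1=\operatorname{dist}(g,\mathcal T)\le\Lambda(\eta+d^{-b_0}).$$

The exponent in $\Lambda$ does not depend on $b_0$. Taking $b_0$ large gives $\eta\ge1/\Lambda$, which proves (15).

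*Finite batches.* The form $1_{\mathcal Z}\Delta_{z,S}^2$ acts on a space of dimension at most $\Lambda$ and has entries at most $\Lambda$. Entrywise Hoeffding bounds transfer (15) to a batch of size $n_0\le\Lambda$, w.o.p.

Let $r$ be the square root on the right side of (b). We obtain an affine $\delta$ with $\|g+Df\,\delta\|_c\le\Lambda r$, and hence

$$\|Df_{\Omega_j}(z_j)(\delta_j-\delta(z_j))\|\le\Lambda r .$$

W.o.p. every $\Omega_j$ is regular and every $z_j$ lies in $\mathcal Z$. It follows that $\|\delta_j-\delta(z_j)\|\le\Lambda r$. ∎

## D Proofs of the Main Theorems

### Proof of Theorem 1

If $\xi$ is even, replace $z_j$ by $\sigma_jz_j$. This leaves $X$ unchanged. The new points are independent samples from the symmetrization of $\mu$, which satisfies Assumption 2, so Lemma 8 applies to them. The conclusions of Lemma 8 are preserved by every affine change of latent coordinates that is bounded and has bounded inverse.

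Fix a batch, and put $y_j=\mathcal A^{-1}(z_j)$. By Lemmas 7 and 8(a), for large $b$ the matrix $\sum_j(1,y_j^T)^T(1,\hat y_j^T)$ has an inverse of norm at most $\Lambda$. Hence there is an affine map $\mathcal B$, within $\Lambda\sqrt\tau$ of the identity, such that

$$\sum_j(\mathcal By_j-\hat y_j)(1,\hat y_j^T)=0 .$$

The point $a^*=(\tilde f\circ\mathcal B^{-1},(\mathcal By_j)_j)$ solves (10) exactly and represents the true columns. It lies within $\Lambda\sqrt\tau$ of the starting point.

Suppose the Jacobian of (10) at $a^*$ maps $(g,(\delta_j)_j)$ to a vector of norm $r$. By Lemma 8(b), this direction is within $\Lambda r$ of the infinitesimal reparametrization given by an affine map $\delta$. The second part of (10) gives

$$\Big\|\sum_j\delta(\mathcal By_j)(1,\hat y_j^T)\Big\|\le\Lambda r,$$

so $\|\delta\|_c\le\Lambda r$. The Jacobian is therefore injective, with least singular value at least $1/\Lambda$. The second derivatives on the unit ball about $a^*$ are at most $\Lambda$.

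None of these exponents depends on $b$. We first fix $n_0$, and then choose $b$ so large that (F4) and all earlier smallness conditions hold. This determines $q(b)$, then $b'$ and $q(b')$, and finally the number of columns required by Lemma 3.

Since the residual at $a^*$ is zero, every chord step halves the error. A union bound covers the at most $d^B$ batches. Each linear system and grid has size polynomial in $d$, so the total cost is at most $n\,d^{C_*}t$ for a suitable $C_*$. ∎

### Proof of Theorem 2

(a) For $z\ne0$, the rows of $Df_{S\cup\{a\}}(z)$ are independent nondegenerate Gaussian vectors. Since $k+1\le d$, for almost every $f$ this matrix has rank $k+1$ at almost every $z$. Given $f$, the vector $(x_S,x_a)$ therefore has a density. The graph of any estimator has Lebesgue measure zero.

(b) Let $q=\lfloor d^{\gamma/(\ell+2)}\rfloor$. Condition on $\|z\|=r$, and put

$$v_r=\xi(r^2)-c_0,\qquad\tilde x=\big(f(z)-f(0)\big)_{S\cup\{a\}}/\sqrt{v_r}.$$

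Let $\mathsf H_\beta$ be the orthonormal Hermite polynomials in $k+1$ variables. Define

$$h_j=\sum_{|\beta|=j}\mathbb E_z[\mathsf H_\beta(\tilde x)]\,\mathsf H_\beta .$$

Below, $\mathbb E_{\mathcal N}$ and $\|\cdot\|_s$ refer to standard Gaussian measure.

For two latent points at cosine $t$, the corresponding coordinates of $\tilde x$ are standard Gaussians over the choice of $f$. Their correlation is at most $|t|^\ell$ in absolute value. For independent uniform directions, $\mathbb E|t|^s\le(s/d)^{s/2}$. Consequently,

$$\mathbb E_f\|h_j\|_2^2\le\binom{k+j}{j}\mathbb E|t|^{\ell j}\le\big((k+1)(\ell j/d)^{\ell/2}\big)^j .$$

Put $\eta_r=8\sum_{j=1}^{2q}q^{j/2}\|h_j\|_2$. Since $q(k+1)(2\ell q/d)^{\ell/2}=O(d^{-\gamma/2})$, we have $\mathbb E_f\eta_r=O(d^{-\gamma/4})$, uniformly in $r$.

Let $g$ have degree at most $q$. Expanding $g^2$ in Hermite polynomials gives

$$\mathbb E_z\,g(\tilde x)^2=\|g\|_2^2+\sum_{j=1}^{2q}\mathbb E_{\mathcal N}[g^2h_j].$$

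Gaussian hypercontractivity states that $\|g\|_s\le(s-1)^{\deg(g)/2}\|g\|_2$ for $s\ge2$. With Hölder's inequality, it gives

$$|\mathbb E_{\mathcal N}[g^2h_j]|\le\|g\|_{2+2/q}^2\|h_j\|_{q+1}\le8\,q^{j/2}\|g\|_2^2\|h_j\|_2 .$$

Hence $\mathbb E_z\,g(\tilde x)^2\ge(1-\eta_r)_+\|g\|_2^2$ for all such $g$ simultaneously.

Write $x_a-p(x_S)=g(\tilde x)$. The coordinate $\tilde x_a$ enters only through the term $\sqrt{v_r}\,\tilde x_a$, so $\|g\|_2^2\ge v_r$. Averaging over $r$, the error of every $p$ is at least $\mathbb E_rv_r-\mathbb E_r[v_r\eta_r]$. The first term is $\xi(1)-c_0+o(1)$. By Markov's inequality, the second is $o(1)$ with probability $1-o(1)$ over $f$. ∎

### Proof of Theorem 4

*Approximate relations.* Let $P^{(c)}$ and $M_c$ be the polynomials built from $f^{(c)}$ in the proof of Theorem 3. Call a point of class $c'$ good if it is good for $f^{(c')}$ and Lemma 2(c) holds at its image for every $c\ne c'$. The maps are independent and $K\le d^A$, so the remaining points still have negligible measure. Put

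$$P(x)=\sum_c\operatorname{Tr}\big(\omega(M_c(x))\big)\,P^{(c)}(x),$$

where $\omega$ now uses $N''$ iterations.

Within distance $\rho$ of the image of a good point of class $c'$, the $c$-th trace equals $1\{c=c'\}$ up to $\Lambda\epsilon^{2^{N''}}$. On the same ball, every $P^{(c)}$ has norm $d^{O_b(1)}$. For a large constant $N''$, we thus have $\|P-P^{(c')}\|\le\tau^4$ there. The pointwise estimates in the proof of Theorem 3, including (11), therefore hold for the mixture, and so does that theorem.

*Learning the maps.* Hold out $\lceil d^{A+1}\rceil$ base columns instead of one. W.o.p. they include a column of every class. Lemma 3 is unchanged.

In the proof of Lemma 4, apply Assumption 2(b) to $\hat P\circ f^{(c)}-f^{(c)}$ for each $c$, and average the squared inequalities with weights $\pi_c$. Markov's inequality and a union bound give (12), and an accurate completion, at all base columns. The union bound costs only a factor $\Lambda$. By Lemma 6 and (9), each base column yields an estimate $\hat f$ of the map of its own class.

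*Classification and completion.* For each such estimate, compute $M(x_j)$ on the rows $\Omega_j\setminus S_0$. Condition as in the proof of Lemma 7, and also on the classes and the other maps. Lemma 2(a) and (c) show that, w.o.p., $\|M(x_j)\|>1/2$ exactly when column $j$ has the class of that base column. This identifies the partition.

For large $C_*$, every class has at least $n_0$ columns w.o.p. Conditional on the class assignments, the latent points and observation sets within each class satisfy Assumptions 2 and 3. Lemmas 7 and 8 and the proof of Theorem 1 now apply to each class separately. ∎
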